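# Sharp Stability Thresholds for Stochastic Subgradient Averaging in Dynamic Time Warping Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stochastic subgradient mean (SSG) algorithm of Schultz and Jain averages time series of length $m$ into a solution of length $n$. A single update can expand once the step size exceeds $2/m$, yet the algorithm is run with far larger steps. This article asks when its iterates stay bounded. We show that the answer changes abruptly at the length ratio $m/n=\kappa=4.5911\ldots$, the root of $(\kappa-1)\log(\kappa-1)=\kappa$. For every fixed ratio below $\kappa$, SSG is stable at step sizes independent of the lengths, with a bound that is also independent of the lengths. From $\kappa$ on, the critical step size lies between $2/m$ and $6/m$. We determine it exactly, and it is the same for every sample. For noisy online inputs and step sizes up to $1/8$, a single determinant separates stability from almost sure divergence. In particular, lowering the step size can destabilize SSG.

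## 1 Introduction

A mean of time series $x^1,\dots,x^N$ under dynamic time warping (DTW) is a minimizer of the Fréchet function
$$F(z)=\frac1N\sum_{k=1}^N \operatorname{dtw}^2(z,x^k),\qquad z\in\mathbb R^n .$$
Computing DTW means is NP-hard [5], so applications rely on local methods. Two standard choices are DTW Barycenter Averaging (DBA) [13] and the SSG algorithm of Schultz and Jain [14]. SSG aligns its solution $z$ with one input $x$ of length $m$ and sets
$$z'=z-\eta\,(Vz-Wx),\tag{1}$$
where $V$ and $W$ are the valence and warping matrix of an optimal warping path.

DBA only forms averages and never leaves the range of the data. In contrast, update (1) multiplies the element $z_i$ by $1-\eta V_{ii}$, and $V_{ii}$ can be of order $m$. The usual contraction argument therefore requires $\eta<2/m$. The experiments in [14] start at $\eta=0.05$ on series of length up to $637$, about sixteen times this limit. Why do the iterates not blow up, and when would they?

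Let $\kappa=4.5911\ldots$ be the solution of $(\kappa-1)\log(\kappa-1)=\kappa$. We prove three results:

(i) If $m/n$ stays below a constant smaller than $\kappa$, then SSG is stable up to a step size independent of $m$ and $n$. For $m\le n$, the critical step size is exactly $2$.

(ii) If $m/n\ge\kappa$, then the critical step size is of order $1/m$. It is a root of an explicit polynomial that does not involve the data.

(iii) For noisy online inputs with $m\ge n$ and $\eta\le1/8$, SSG is stable if $(1-\eta)^{n-1}|1-\eta(m-n+1)|<1$. It diverges almost surely from every initial solution if the reverse strict inequality holds.

The mechanism is a feedback from the solution to the warping path. Repeating an element that lies far from the data is expensive. Optimal paths therefore put large valences on the elements closest to the data, and the remaining elements contract. The constant $\kappa$ marks the point at which this feedback stops being sufficient.

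The results have two consequences:

1. *Theory.* Convergence theorems for stochastic subgradient methods commonly assume bounded iterates. Result (i) verifies this assumption for SSG without projections or step sizes of order $1/m$.
2. *Practice.* All step sizes up to $0.05$ keep the iterates bounded if $m\le4.49\,n$. This is false for $m=4.52\,n$.

Section 2 fixes notation and reviews earlier work. Section 3 treats arbitrary bounded inputs, and Section 4 treats noisy online inputs. Section 5 concludes. All proofs are in the appendix.

## 2 Background and Related Work

This section recalls warping paths, defines stability, and relates the problem to the literature. The main text considers univariate series. Appendix B describes extensions.

### 2.1 Warping Paths and Valences

Throughout, $n\ge2$. A *warping path* $p$ between $z\in\mathbb R^n$ and $x\in\mathbb R^m$ leads from $(1,1)$ to $(n,m)$ by steps $(1,0)$, $(0,1)$ and $(1,1)$. Its cost is
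$$C_p(z,x)=\sum_{(i,j)\in p}(z_i-x_j)^2 .$$
A path of least cost is *optimal*, and its cost is $\operatorname{dtw}^2(z,x)$. As in [14], the *warping matrix* $W\in\{0,1\}^{n\times m}$ is the indicator matrix of $p$. The *valence matrix* $V$ is the diagonal matrix of its row sums.

We call $e_i=V_{ii}-1$ the *excess* of index $i$ and put $s=\max\{m-n,0\}$. Every path satisfies
$$s\le \textstyle\sum_i e_i\le m-1 .$$
A path is *shortest* if $\sum_i e_i=s$. Every non-negative integer vector with sum $s$ is the excess vector of a shortest path. If $m\ge n$, this path is unique, and the rows of its warping matrix have disjoint non-empty supports.

### 2.2 Runs and Stability

A *run* of SSG is a sequence $z^{(0)},z^{(1)},\dots$ generated by (1) from inputs $x^{(t)}$, step sizes $\eta_t$, and optimal warping paths. Unless stated otherwise, the initial solution, the order of the inputs, and the choice among optimal paths are arbitrary.

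**Definition 2.1.** A constant step size $\eta$ is *stable* for a finite sample $\mathcal X$ if every run with inputs from $\mathcal X$ is bounded. The *critical step size* $\eta_c(\mathcal X)$ is the supremum of all $\bar\eta$ such that every $\eta\in(0,\bar\eta]$ is stable.

### 2.3 Related Work

**Mean algorithms.** SSG was introduced in [14], with an empirical step size schedule from $0.05$ to $0.005$. Jain and Schultz [10] showed that its update is a gradient step almost everywhere. Jain, Froese and Schultz [9] combined SSG with compression of the solution. They report solutions shortened by up to 99%, so large ratios $m/n$ occur in practice. They also note that performance is sensitive to the learning rate. Holder and Bagnall [8] use a variant of SSG for clustering. Brüning et al. [4] bound the number of iterations of DBA. We know of no earlier analysis of the stable step sizes of SSG.

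**Subgradient methods.** Davis et al. [7] prove convergence results for tame functions when the iterates are bounded. Bianchi et al. [1], Josz and Lai [11], and Xiao et al. [15] obtain stability results for broad classes of functions and sufficiently small steps. These results also locate the iterates near critical points, which ours do not. They do not identify the largest admissible step size or its dependence on $m$ and $n$.

**Techniques.** Rescaling a process at infinity to study its stability is the fluid limit method [3, 6]. One of our lemmas is a termination argument in the style of chip-firing games [2]. Stability regions that are not monotone in the parameters are known for stochastic gradient descent on quadratics [12]. There the multipliers are random, whereas here the state selects them through the warping path.

## 3 Stability for Arbitrary Inputs

This section first bounds the iterates below the ratio $\kappa$ and then determines the critical step size above it.

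Suppose that all input values lie in a closed interval $I$ of length $R>0$. We measure a solution by its mean distance to this interval:
$$A(z)=\frac1n\sum_{i=1}^n\operatorname{dist}(z_i,I).$$

### 3.1 Bounds Independent of the Length

The first result covers the setting of the experiments in [14].

**Theorem 3.1.** *Suppose that all inputs have length at most $n$. Then every run with step sizes $\eta_t\in[0,1]$ satisfies*
$$A(z^{(t)})\le 4R+A(z^{(0)})\exp\Big(-\tfrac23\sum_{\tau<t}\eta_\tau\Big).$$
*Every sample of such series has critical step size $2$.*

Large valences do occur in this setting. Take $n\ge3$, $x=(0,1,\dots,1)$ and $z=(0,\dots,0,\frac12)$, both of length $n$. The unique optimal path has $V_{nn}=n-1$, so that $z_n'=\frac12+\frac12\eta(n-1)$. Hence the mean in $A$ cannot be replaced by any power mean with exponent greater than $1$.

For longer inputs, define
$$\rho_*(\eta)=1+(\kappa-1)\,\frac{1-\eta}{\eta}\,\log\frac1{1-\eta},\qquad 0<\eta<1 .$$
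This function is decreasing and tends to $\kappa$ as $\eta\to0$.

**Theorem 3.2.** *Let $0<\bar\eta<1$ and $1\le\rho<\rho_*(\bar\eta)$. There are constants $K,c>0$, depending only on $\rho$ and $\bar\eta$, with the following property. If all inputs have length at most $\rho n$, then every run with step sizes $\eta_t\in[0,\bar\eta]$ satisfies*
$$A(z^{(t)})\le K\Big(R+A(z^{(0)})\exp\Big(-c\sum_{\tau<t}\eta_\tau\Big)\Big).$$

Thus, for every $\rho<\kappa$, the critical step size has a positive lower bound that depends only on $\rho$.

### 3.2 The Critical Step Size for Long Inputs

Now let all inputs have the same length $m$. Define
$$D(\eta)=(1-\eta)^{n-1}\,\big|1-\eta(s+1)\big|,\qquad 0<\eta<1 .$$
This is the absolute determinant of the linear part of (1) for a shortest path whose excess sits on a single index.

**Theorem 3.3.** *Let $\mathcal X$ be any sample of series of length $m$.*

*(a) If $D(\eta)>1$, there is a non-empty open set of initial solutions from which every run satisfies*
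$$\lim_{t\to\infty}\frac1t\log|z_i^{(t)}|=\frac1n\log D(\eta)>0\qquad\text{for all } i.\tag{2}$$

*(b) If $m\ge\kappa n$, then $\eta_c(\mathcal X)$ is the smallest solution of $D(\eta)=1$ in $(0,1)$. It satisfies $2/m<\eta_c(\mathcal X)<6/m$.*

The three theorems give the following picture for every sample.

| Lengths | Critical step size |
|---|---|
| $m\le n$ | $2$ |
| $m\le\rho n$ with $\rho<\kappa$ | at least a positive constant depending only on $\rho$ |
| $m\ge\kappa n$ | first root of $D(\eta)=1$, between $2/m$ and $6/m$ |

The bounds nearly meet at the initial step size of [14]. We have $\rho_*(0.05)=4.4998\ldots$, while $n=25$ and $m=113=4.52\,n$ give $D(0.05)=1.007\ldots>1$.

The following heuristic explains the constant. Let $\eta$ be small and let $z$ be far from the data. The common factor $1-\eta$ lowers $\sum_i\log|z_i|$ by about $\eta n$ per step. Spending an excess of $v/\eta$ on one index raises this sum by about $\log(v-1)$. Differentiation shows that
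$$\max_{v>1}\frac{\log(v-1)}{v}=\frac1{\kappa-1},\tag{3}$$
with the maximum at $v=\kappa$. The available excess $m-n$ thus compensates the loss once $m-n$ reaches $(\kappa-1)n$.

## 4 Stability in the Online Setting

Theorem 3.3 locates the first unstable step size. This section describes larger step sizes as well, under the following assumption.

**(N)** The inputs are independent copies of a random series $x\in\mathbb R^m$ that has a density. Every non-empty open set has positive probability, and $\mathbb E\|x\|_\infty^q<\infty$ for some $q\in(0,1]$. The optimal path is chosen by a fixed measurable function of $z$ and $x$.

For example, (N) holds for a randomly drawn sample series plus independent Gaussian noise of any positive variance.

**Theorem 4.1.** *Assume (N) and a constant step size $0<\eta<1$.*

*(a) If $D(\eta)>1$, then (2) holds almost surely from every initial solution.*

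*(b) Let $D(\eta)<1$, and suppose that $\eta\le1/8$ or that $\eta$ is transcendental. Then there are $\alpha>0$ and $K<\infty$ such that, from every initial solution,*
$$\limsup_{t\to\infty}\ \mathbb E\,\|z^{(t)}\|_\infty^{\alpha}\le K .$$

Apart from the boundary case $D(\eta)=1$, the theorem settles every step size up to $1/8$ and all but countably many below $1$. We note three points.

**1. Smaller steps can be less stable.** For $n=100$ and $m=1000$, we have $D(0.05)\approx0.27$ and $D(0.005)\approx2.13$. The initial step size of [14] is stable, whereas the final one diverges almost surely. The theorem does not bound the time until divergence sets in, and this time may be very long.

**2. Noise permits exponentially long inputs.** For fixed $\eta\le1/8$, part (b) applies whenever
$$m<n-1+\frac{1+(1-\eta)^{-(n-1)}}{\eta}.$$

**3. Some assumption such as (N) is needed.** Let all inputs be zero and let $\eta=0.05$. Concatenate two copies of a diverging run for $(n,m)=(25,113)$. The concatenated paths are optimal, since they are shortest and repeat only elements of least modulus. We obtain a diverging run for $(n,m)=(50,226)$, although there $D(0.05)<0.64$.

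The last example shows the main difficulty in part (b). Elements of nearly equal modulus can share the excess and then grow faster than $D$ predicts. We prove that, far from the data, noise makes the frequency of the relevant steps vanish.

## 5 Conclusion

Optimal warping paths stabilize SSG far beyond the step size $2/m$. This protection is uniform in the lengths for ratios $m/n$ below $\kappa$ and is lost at $\kappa$. For longer inputs, the determinant $D(\eta)$ gives both the exact critical step size and the stability criterion under noise.

We have not determined the exact critical step size for $n<m<\kappa n$. In the online setting with $\eta<1$, the boundary $D(\eta)=1$ and part (b) for algebraic $\eta>1/8$ remain open. It would also be useful to quantify the time until divergence from an initial solution inside the data range.

## A Auxiliary Results and Proofs

A prime marks a quantity after one update. For $\eta<1$ we write
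$$a=1-\eta,\qquad\theta=\frac{\eta}{1-\eta}.$$
Then $a=1/(1+\theta)$ and $1-\eta V_{ii}=a(1-\theta e_i)$.

### A.1 Two Inequalities for a Single Update

Put $d_i=\operatorname{dist}(z_i,I)$, $d_*=\min_i d_i$ and $A=A(z)$.

**Lemma A.1.** *Every update along an optimal path satisfies*
$$d_i'\le\max\{(1-\eta)d_i,\ (\eta V_{ii}-1)(d_i+R)\},\tag{4}$$
$$\sum_i e_id_i^2\le s(d_*+R)^2+n(2RA+R^2).\tag{5}$$

*Proof.* The average $\bar x_i=(Wx)_i/V_{ii}$ lies in $I$, and
$$z_i'-\bar x_i=(1-\eta V_{ii})(z_i-\bar x_i).$$
If $\eta V_{ii}\le1$, convexity of the distance to $I$ gives $d_i'\le(1-\eta V_{ii})d_i$. Otherwise, use $d_i'\le|z_i'-\bar x_i|$ and $|z_i-\bar x_i|\le d_i+R$. This proves (4).

For all $i,j$ we have $d_i\le|z_i-x_j|\le d_i+R$. Compare the optimal path with a shortest path whose excess sits on an index attaining $d_*$. This gives
$$\sum_i(1+e_i)d_i^2\le\sum_i(d_i+R)^2+s(d_*+R)^2,$$
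which is (5). ∎

For $\eta\le1$ we have $\eta V_{ii}-1\le\eta e_i$, so (4) implies
$$A'\le(1-\eta)A+\frac\eta n\sum_i e_i(d_i+R).\tag{6}$$

### A.2 Short Inputs: Proof of Theorem 3.1

Here $s=0$ and $\sum_ie_i\le n$. By (5) and the Cauchy–Schwarz inequality,
$$\frac1n\sum_ie_id_i\le\sqrt{2RA+R^2}\le\frac{A+5R}{3}.$$
The last inequality is equivalent to $(A-4R)^2\ge0$. Substituting into (6) yields
$$A'-4R\le(1-\tfrac23\eta)(A-4R),$$
and iteration proves the bound.

For $1<\eta<2$, inequality (4) gives
$$A'\le(\eta-1)(A+R)+\eta\big(R+\sqrt{2RA+R^2}\big).$$
The right side is $(\eta-1)A+o(A)$ as $A\to\infty$, so every run is bounded.

Finally, let $\eta>2$, and let $H$ bound the moduli of the input values. If $|z_i|\ge H$, then
$$|z_i'|\ge\eta V_{ii}(|z_i|-H)-|z_i|\ge(\eta-1)|z_i|-\eta H .$$
Hence a run diverges if $|z_i^{(0)}|>\eta H/(\eta-2)$ for some $i$. ∎

### A.3 Ratios below $\kappa$: Proof of Theorem 3.2

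We construct a Lyapunov function from a small power $\alpha$ of the distances. The constants $C_1,C_2,C_3$ depend only on $\rho$ and $\bar\eta$.

**1. Choice of the exponent.** For $0<\alpha\le\frac12$, let
$$g_\alpha=\sup_{v\ge2}\frac{(v-1)^\alpha-1}{\alpha v}.$$
Then $\alpha g_\alpha\le1$. The quotient is at most $\sqrt{v-1}\,\log(v-1)/v$, which vanishes at infinity. As $\alpha\to0$, it converges locally uniformly to $\log(v-1)/v$. So $g_\alpha\to1/(\kappa-1)$ by (3).

Let $\bar\theta=\bar\eta/(1-\bar\eta)$. The hypothesis says that $(\rho-1)\bar\theta/(\kappa-1)<\log(1+\bar\theta)$. By concavity of the logarithm, we can fix $\alpha$ and $\gamma\in(0,1)$ such that
$$g_\alpha(\rho-1)\theta\le(1-\gamma)\log(1+\theta)\qquad\text{for }0\le\theta\le\bar\theta.\tag{7}$$

**2. Location of the excess.** Put $U=A+R$ and $\nu=\sqrt{RU}$, so that $R\le\nu\le U$. By (5) and $d_*\le A$,
$$\sum_ie_i(d_i^2-d_*^2)+\Big(\sum_ie_i-s\Big)d_*^2\le2\rho n\nu^2 .$$
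The left side is a weighted sum of non-negative numbers with total weight at most $2\rho n$. Let $0<\beta\le1$. We apply Hölder's inequality to the $(\beta/2)$-th powers of these numbers and use $d_i^\beta-d_*^\beta\le(d_i^2-d_*^2)^{\beta/2}$. The result is
$$\frac1n\sum_ie_id_i^\beta\le(\rho-1)d_*^\beta+2\rho\nu^\beta .\tag{8}$$

**3. Drift of the power sum.** Let $\Phi=\frac1n\sum_id_i^\alpha$, so that $d_*^\alpha\le\Phi$. Inequality (4) reads
$$d_i'\le a\max\{d_i,(\theta e_i-1)(d_i+R)\}.$$
For $v\ge1$ we have both $(v-1)^\alpha\le1+\alpha g_\alpha v$ and $(v-1)^\alpha\le v$. Together with $(d_i+R)^\alpha\le d_i^\alpha+R^\alpha$, this gives
$$(d_i')^\alpha\le a^\alpha\big(d_i^\alpha+\alpha g_\alpha\theta e_id_i^\alpha+\theta e_iR^\alpha\big).$$
Averaging and applying (8) yields
$$\Phi'\le a^\alpha\big(1+\alpha g_\alpha(\rho-1)\theta\big)\Phi+3\rho\theta\nu^\alpha .$$
By (7), the coefficient of $\Phi$ is at most $a^{\alpha\gamma}\le1-\alpha\gamma\eta$.

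**4. Drift of the mean distance.** By (6) and (8) with $\beta=1$,
$$U'\le U+\eta(-U+\rho d_*+4\rho\nu).$$
Concavity of the $\alpha$-th power and $d_*,\nu\le U$ give
$$(U')^\alpha\le(1-\alpha\eta)U^\alpha+\alpha\eta\rho\,(\Phi+4\nu^\alpha).$$

**5. Combination.** Let $\Psi=\Phi+\frac{\gamma}{2\rho}U^\alpha$. Steps 3 and 4 imply
$$\Psi'\le\Big(1-\frac{\alpha\gamma\eta}2\Big)\Phi+(1-\alpha\eta)\frac{\gamma}{2\rho}U^\alpha+C_1\eta\,R^{\alpha/2}U^{\alpha/2}.$$
By Young's inequality, $C_1R^{\alpha/2}U^{\alpha/2}\le\frac{\alpha\gamma}{4\rho}U^\alpha+C_2R^\alpha$. Hence $\Psi'\le(1-\alpha\gamma\eta/2)\Psi+C_2\eta R^\alpha$, and
$$\Psi(z^{(t)})\le C_3R^\alpha+\Psi(z^{(0)})\exp\Big(-\frac{\alpha\gamma}2\sum_{\tau<t}\eta_\tau\Big).$$
Jensen's inequality gives $\frac\gamma{2\rho}U^\alpha\le\Psi\le2U^\alpha$. The theorem follows with $c=\gamma/2$. ∎

### A.4 The Dynamics Far from the Data

From now on, $n$, $m$ and $\eta\in(0,1)$ are fixed, and constants may depend on them. We write
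$$M(z)=\max_i|z_i|,\qquad\mu(z)=\min_i|z_i|,$$
$$b_e=|1-\theta e|,\qquad\beta_e=\max\{1,b_e\},\qquad b=b_s,\qquad B=2+\theta m .$$
Then $D=D(\eta)=a^nb$. Every update satisfies
$$M(z')\le m\,(M(z)+M(x)).\tag{9}$$
A vector $z$ is *$\varepsilon$-balanced* if $\mu(z)\ge\varepsilon M(z)>0$. A step is a *split* if at least two indices have positive excess.

A *far sequence* is a sequence of initial solutions $y^k$ such that $M_k=M(y^k)\to\infty$ and $y^k/M_k$ converges to some $u^{(0)}$. Consider a run started at $y^k$ with excess vectors $e^{(t)}$. Its *shadow* starts at $u^{(0)}$ and follows
$$u_i^{(t+1)}=a\big(1-\theta e_i^{(t)}\big)u_i^{(t)} .$$
The shadow is *admissible* up to time $T$ if two conditions hold for all $t<T$:

- Only indices with $|u_i^{(t)}|=\mu(u^{(t)})$ have positive excess.
- The path is shortest whenever $\mu(u^{(t)})>0$.

**Lemma A.2.** *Fix a far sequence, a time $T$, and a bound on the inputs. Up to time $T$, the shadows take values in a finite set that depends only on $u^{(0)}$ and $T$. Uniformly over all runs, $z^{(t)}/M_k-u^{(t)}\to0$ for $t\le T$, and the shadows are admissible for all large $k$.*

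*Proof.* There are finitely many excess vectors, which gives the first claim. The error $\xi_t=M(z^{(t)}/M_k-u^{(t)})$ satisfies $\xi_{t+1}\le m\xi_t+mM(x^{(t)})/M_k$, which gives the second.

Consequently, for every path $p$,
$$C_p(z^{(t)},x^{(t)})/M_k^2-\sum_i(1+e_i)(u_i^{(t)})^2\to0$$
uniformly. The sums take finitely many values. So for large $k$, every optimal path minimizes $\sum_ie_i(u_i^{(t)})^2$. The minimum is $s\mu(u^{(t)})^2$, and attaining it implies both conditions. ∎

Define
$$\Delta=a^n\max\Big\{\prod_i\beta_{e_i}:\ \sum_ie_i=s\Big\},\qquad\lambda_0=a\beta_s^{1/n}=\max\{a,D^{1/n}\},$$
where the maximum runs over non-negative integer vectors.

**Lemma A.3.** *Let a shadow be admissible up to time $T$. Let $S$ be the number of splits at times $t<T$ at which $u^{(t)}$ is $B^{-2}$-balanced. Then*
$$M(u^{(T)})\le B\,\Delta^{T/n}\qquad\text{and}\qquad M(u^{(T)})\le B^{S+1}\lambda_0^T .$$

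*Proof.* Put $v_i^{(t)}=a^{-t}|u_i^{(t)}|$ and $\ell_i^{(t)}=\max\{1,v_i^{(0)},\dots,v_i^{(t)}\}$. Then $\ell_i^{(0)}=1$, and step $t$ multiplies $\ell_i$ by at most $\beta_{e_i^{(t)}}$.

Only a smallest $v_i$ can change, and its new value is at most $B\min_jv_j\le B\min_j\ell_j$. Hence $\max_j\ell_j\le B\min_j\ell_j$ at all times.

If $u^{(t)}$ is not $B^{-2}$-balanced, the new value is at most $B^{-1}\max_jv_j\le\min_j\ell_j$. In that case no $\ell_i$ changes. If $u^{(t)}$ is $B^{-2}$-balanced, the path is shortest. Then $\prod_i\ell_i$ grows by a factor of at most $a^{-n}\Delta$. This factor is also at most $B^n$ for a split and at most $\beta_s$ otherwise.

Both claims now follow from $M(u^{(T)})\le a^TB\big(\prod_i\ell_i^{(T)}\big)^{1/n}$. ∎

**Lemma A.4.** *If $D<1\le\Delta$, then*
$$s\ge3,\qquad\theta s>4+2\sqrt2,\qquad s\ge(\kappa-1)\,n\,\frac{\log(1+\theta)}\theta .$$

*Proof.* Since $a^n\beta_s=\lambda_0^n<1$, the maximum defining $\Delta$ is attained at a split. For $s\le2$, a split consists of two excesses equal to $1$. It contributes $a^{n-2}\max\{a,|1-2\eta|\}^2<1$. Thus $s\ge3$.

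For $v,w\ge2$ with $v+w\le4+2\sqrt2$, we have $(v-2)(w-2)\le2$, that is, $(v-1)(w-1)\le v+w-1$. Moreover, $\beta_e=\max\{1,\theta e-1\}$ is non-decreasing. So $\beta_e\beta_f\le\beta_{e+f}$ whenever $\theta(e+f)\le4+2\sqrt2$. Therefore $\theta s\le4+2\sqrt2$ would imply $\Delta=a^n\beta_s<1$.

Finally, (3) gives $0\le\log\Delta\le\theta s/(\kappa-1)-n\log(1+\theta)$. ∎

Suppose now that $b>1$, so that $m>n$ and $b=\theta s-1$. We call $z$ *$(\varepsilon,\delta)$-regular* if it is $\varepsilon$-balanced, $\mu(z)\ge\delta$, and
$$\big||z_i|-b^k|z_j|\big|\ge\delta\qquad\text{for all } i\ne j\text{ and all integers } k\ge0 .$$

**Lemma A.5.** *Let $D>1$ and $\lambda=D^{1/n}$. For every $\varepsilon>0$ there is $c>0$ with the following property. A run satisfies (2) if $z^{(0)}$ is $(\varepsilon,\delta)$-regular for some $\delta>0$ and*
$$Y:=\sum_{t\ge0}\lambda^{-t}M(x^{(t)})\le c\,\delta .$$

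*Proof.* **1. A reference orbit.** Start with counters $k_i(0)=0$. At time $t$, let $i(t)$ minimize $b^{k_i(t)}|z_i^{(0)}|$, and raise its counter by one. Put
$$g_i(t)=a^t(-b)^{k_i(t)},\qquad w_i^{(t)}=g_i(t)z_i^{(0)},\qquad Q=b/\varepsilon .$$
Just before $k_i$ is raised, we have $b^{k_i-k_j}\le1/\varepsilon$ for all $j$. Hence $b^{k_i-k_j}\le Q$ at all times. The counters have mean $t/n$, so
$$\lambda^t/Q\le|g_i(t)|\le Q\lambda^t .$$
By regularity, the moduli $|w_i^{(t)}|$ differ pairwise by at least $\delta\lambda^t/Q$.

**2. The run follows this orbit.** We show by induction that the unique optimal path at time $t$ is the shortest path with all excess on $i(t)$. Suppose this holds before time $t$. Unrolling (1) gives
$$|z_i^{(t)}-w_i^{(t)}|\le\sum_{\tau<t}\frac{|g_i(t)|}{|g_i(\tau+1)|}\,mM(x^{(\tau)})\le mQ^2\lambda^tY\le\frac{\delta\lambda^t}{4Q},$$
provided that $c\le1/(4mQ^3)$. With $\mu_0=\mu(z^{(0)})\ge\delta$, it follows that
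$$\frac{\mu_0\lambda^t}{2Q}\le|z_i^{(t)}|\le\frac{2Q\mu_0\lambda^t}{\varepsilon}.\tag{10}$$
Moreover, the modulus at $i(t)$ is smaller than all others by at least $\delta\lambda^t/(2Q)$.

Any other path has total excess above $s$ or has positive excess at another index. Its value of $\sum_iV_{ii}(z_i^{(t)})^2$ is therefore larger by at least $\mu_0\delta\lambda^{2t}/(4Q^2)$.

Since $M(x^{(t)})\le\lambda^tY$ and $Y\le\mu_0$, the cost of each path differs from its sum $\sum_iV_{ii}(z_i^{(t)})^2$ by at most
$$(n+m)(4Q/\varepsilon+1)\,\mu_0Y\lambda^{2t}.$$
For small $c$, this is less than half of the gap. The induction is complete, and (10) implies (2). ∎

### A.5 Long Inputs: Proof of Theorem 3.3

**(a)** For a finite sample, $Y$ has an upper bound $Y_0>0$ valid for every order of the inputs. Take $\varepsilon=1/b$ and $\delta=Y_0/c$. For large $\Lambda$, a neighborhood of $\Lambda(b^{1/n},b^{2/n},\dots,b)$ consists of $(\varepsilon,\delta)$-regular points. Lemma A.5 applies to them.

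**(b)** We have $D<1$ on $(0,2/(s+1)]$. Since $s\ge(\kappa-1)n$, the choice $\theta=\kappa/s$ gives
$$D=\frac{\kappa-1}{(1+\kappa/s)^n}>(\kappa-1)\exp\Big(-\frac{\kappa}{\kappa-1}\Big)=1 .$$
So $D=1$ has a smallest root $\eta_-$ in $(0,1)$, and
$$\frac2m<\eta_-<\frac{\kappa}{s+\kappa}<\frac{\kappa^2}{(\kappa-1)m}<\frac6m .$$
The function $\log D$ is concave on $(1/(s+1),1)$. Hence $D>1$ immediately to the right of $\eta_-$, and part (a) yields $\eta_c\le\eta_-$.

Now let $\eta<\eta_-$. Then $D<1$ and $\theta s<\kappa$, so $\Delta<1$ by Lemma A.4. Choose $T$ with $B\Delta^{T/n}\le\frac14$. There is $M_*$ such that every run with $M(z^{(0)})\ge M_*$ satisfies $M(z^{(T)})\le\frac12M(z^{(0)})$. Otherwise the counterexamples would contain a far sequence, contradicting Lemmas A.2 and A.3.

Applying this to consecutive blocks of $T$ steps and using (9) shows that every run is bounded. ∎

### A.6 Almost Sure Divergence: Proof of Theorem 4.1(a)

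Assume (N) from now on. For a far sequence, we drive all runs by the same random inputs and apply Lemma A.2 to each outcome. For fixed $T$, its conclusions then hold with probability tending to one. By (9) and dominated convergence,
$$\mathbb E\big(M(z^{(T)})/M_k\big)^\alpha-\mathbb E\,M(u^{(T)})^\alpha\to0\qquad(0<\alpha\le q).\tag{11}$$

**Lemma A.6.** *Let $b>1$ and $\varepsilon>0$. There is a function $\omega_\varepsilon$ with $\omega_\varepsilon(\delta)\to0$ as $\delta\to0$ such that, for every $z$,*
$$\mathbb P_z\big(\text{the path is shortest, and } z' \text{ is $\varepsilon$-balanced but not $(\varepsilon,\delta)$-regular}\big)\le\omega_\varepsilon(\delta).$$

*Proof.* On this event, either some $|z_i'|<\delta$, or $|z_i'\pm b^kz_j'|<\delta$ for some $i\ne j$ and some $k\ge0$ with $b^k<2/\varepsilon$.

Fix a shortest path. The rows of $W$ have disjoint non-empty supports. So each of these expressions is a constant plus a non-zero linear form $L(x)$, taken from a finite list independent of $z$. Since $L(x)$ has a density, $\sup_y\mathbb P(|L(x)-y|<\delta)\to0$. A union bound over paths and expressions finishes the proof. ∎

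Let $D>1$, and let $\pi(z)$ be the probability of (2) for the run started at $z$. The event (2) is invariant under time shifts, so $\pi(z)=\mathbb E_z\,\pi(z')$.

**1. For fixed $\varepsilon,\delta$, the function $\pi$ has a positive lower bound on the $(\varepsilon,\delta)$-regular points.** The sum $Y$ in Lemma A.5 is almost surely finite, because $\mathbb EY^q<\infty$. Some tail of the series is therefore at most $c\delta/2$ with positive probability. By (N), the finitely many preceding terms also sum to at most $c\delta/2$ with positive probability. The two events are independent, so $\mathbb P(Y\le c\delta)>0$.

**2. The function $\pi$ has a positive lower bound on every bounded set.** Let $x$ lie in the unit ball around $(\Lambda,\dots,\Lambda)$. For large $\Lambda$ and all $z$ in the bounded set, every optimal path is shortest. Moreover, $z_i'=\eta V_{ii}\Lambda+O(1)$, so $z'$ is $1/(2m)$-balanced. The ball has positive probability. Apply Lemma A.6 with small $\delta$, and then Step 1.

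**3. Where $\pi$ is small, the process contracts.** Choose $T$ with $(ma^{T-1})^q<\frac12$. We claim that there is $\pi_0>0$ such that
$$\pi(z)<\pi_0\quad\Longrightarrow\quad\mathbb E_z\,M(z^{(T)})^q\le\tfrac12M(z)^q .$$
Otherwise there are counterexamples $y^k$ with $\pi(y^k)\to0$. By Step 2, we may assume that they form a far sequence.

Consider the event that $u^{(1)}$ has no zero entry. Then $u^{(0)}$ has none either. On this event, up to probability $o(1)$, the first path is shortest and $z^{(1)}$ is $\varepsilon$-balanced, where $\varepsilon>0$ depends only on $u^{(0)}$. If the probability of the event did not tend to zero, Lemma A.6 and Step 1 would contradict $\pi(y^k)\to0$.

So with probability tending to one, the shadow is admissible and $u^{(1)}$ has a zero entry. This entry remains zero, and the non-zero entries receive no further excess. Hence $M(u^{(T)})\le ma^{T-1}$. By (11), $y^k$ is not a counterexample for large $k$.

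**4. Conclusion.** By Step 2, we may decrease $\pi_0$ so that $\pi(z)<\pi_0$ implies $M(z)\ge1$. By Step 3, the probability that $\pi<\pi_0$ at all times $0,T,\dots,jT$ is at most $2^{-j}M(z^{(0)})^q$. Thus the process reaches $\{\pi\ge\pi_0\}$ almost surely from every point, and hence visits this set infinitely often.

By Lévy's zero-one law, $\pi(z^{(t)})$ converges almost surely to the indicator of (2). The limit must be $1$. ∎

### A.7 The Frequency of Splits

In this subsection, the hypotheses of Theorem 4.1(b) hold and $\Delta\ge1$. Lemma A.4 gives $s\ge3$ and $b>3+2\sqrt2$.

For $1\le e<s$, a split has *type $e$* if exactly two indices have positive excess, namely $e$ and $s-e$. The argument has three parts. First, wherever splits are likely, every type has a chance to occur. Second, a bounded number of suitably chosen types removes all ties. Third, these two facts force splits to be rare.

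**Lemma A.7.** *For all $\varepsilon,\delta>0$ there is $C$ such that every $(\varepsilon,\delta)$-regular $z$ with $M(z)\ge C$ satisfies*
$$\mathbb P_z(\text{split})\le\delta+C\,\mathbb P_z(\text{split of type } e)\qquad\text{for all }1\le e<s .$$

*Proof.* Otherwise there are a type $e$ and a far sequence of $(\varepsilon,\delta)$-regular points $y^k$ with
$$\mathbb P_{y^k}(\text{split})>\delta,\qquad\mathbb P_{y^k}(\text{split of type } e)\to0 .$$
Let $u=\lim y^k/M_k$. After passing to a subsequence, the limits
$$h_i=\lim_k\frac{(y_i^k)^2-\mu(y^k)^2}{2M_k}\in[0,\infty]$$
exist. One of them is zero. By regularity, the finite ones differ pairwise by at least $\varepsilon\delta$.

For a shortest path $p$, let $u_p\in\mathbb R^m$ be obtained by repeating each $u_i$ exactly $V_{ii}$ times. For fixed $x$, the normalized cost
$$\frac{C_p(y^k,x)-\sum_i(y_i^k)^2-s\mu(y^k)^2}{2M_k}$$
tends to $\infty$ if $p$ is not shortest. If $p$ is shortest, it tends to
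$$c(p,x)=\sum_{i:\,e_i>0}e_ih_i-\langle u_p,x\rangle .$$
So for each $x$ and all large $k$, every optimal path is a shortest path that minimizes $c(\cdot,x)$.

A *block* is a maximal interval of indices on which $u$ is constant. A *leader* is an index whose $h_i$ is finite and smallest in its block. Moving excess within a block does not change $u_p$. Hence every minimizer of $c(\cdot,x)$ has all its excess on leaders.

If there is only one leader, no minimizer is a split. Dominated convergence then gives $\mathbb P_{y^k}(\text{split})\to0$, a contradiction.

Otherwise, let $p$ put the excesses $e$ and $s-e$ on two leaders. Let $\tilde p$ be any other shortest path with all excess on leaders. Every leader has $|u_i|=\mu(u)$, so $u_p$ and $u_{\tilde p}$ have the same Euclidean norm. They are distinct, since the lengths of their constant stretches determine the excess of each block. Therefore
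$$\langle u_p-u_{\tilde p},u_p\rangle=\tfrac12\|u_p-u_{\tilde p}\|^2>0 .$$
For large $\Lambda$, the path $p$ is thus the unique minimizer of $c(\cdot,x)$ for all $x$ in an open neighborhood $O$ of $\Lambda u_p$. Fatou's lemma gives
$$\liminf_k\mathbb P_{y^k}(\text{split of type } e)\ge\mathbb P(x\in O)>0,$$
again a contradiction. ∎

Next, consider a game on vectors $u$ without zero entries. Two non-zero numbers are in the same *class* if the ratio of their moduli is an integer power of $b$. One move consists of three choices:

1. An opponent names a class that contains at least two entries of $u$.
2. We name a type $e$ with $b_e,b_{s-e}>0$.
3. The opponent multiplies one entry of the class by $b_e$ and another by $b_{s-e}$.

The game ends when all entries lie in different classes. The *rank* of $u$ is the least number of moves within which we can force the end. It is unchanged by rescaling $u$, by changing signs, and by multiplying single entries by powers of $b$.

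**Lemma A.8.** *Every rank is at most $n^2$.*

*Proof.* **1. A sufficient condition.** Suppose that, for some type $e$ with $b_e,b_{s-e}>0$, the number $\log b_{s-e}$ is not in the rational span of $\log b$ and $\log b_e$. Choose a $\mathbb Q$-linear map $\chi:\mathbb R\to\mathbb R$ that sends the first number to $1$ and the other two to $0$. Place chip $i$ at $\chi(\log|u_i|)$, and always name type $e$.

Each move takes two chips at the same point, leaves one there, and advances the other by $1$. Occupied points stay occupied, and there are at most $n$ of them. So each chip advances fewer than $n$ times, and the game lasts at most $n^2$ moves.

**2. Transcendental $\eta$.** The condition holds with $e=1$. A relation violating it would, after squaring, be an identity of rational functions in $\theta$. This is impossible, because $1-\theta$, $1-(s-1)\theta$ and $1-s\theta$ have distinct roots.

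**3. Integer $2/\theta$.** Take $e=2/\theta$. Then $b_e=1$, $b_{s-e}=b-2$, and $b>5$ is rational. If the condition failed, we would have $(b-2)^j=b^k$ with integers $j>k\ge1$. Comparing denominators shows that $b$ is an integer. Then $b$ and $b-2$ have the same prime divisors, so both are powers of $2$. This forces $b=4$, a contradiction.

**4. The remaining case.** Now $\eta\le1/8$ and $2/\theta\notin\mathbb Z$. It suffices to find $n-1$ types $e$ for which the $2(n-1)$ numbers $b_e,b_{s-e}$ are positive and lie in different classes. Indeed, the $n-2$ entries not involved in a move occupy at most $n-2$ classes, and these do not depend on the opponent's second choice. One of our types avoids all of them. Naming it increases the number of occupied classes, so the game ends within $n$ moves.

For integers $f\in(2/\theta,s)$, the numbers $b_f$ are distinct and lie in $(1,b)$. So they lie in different classes. We first take all types $e\in(2/\theta,s/2)$. There are at least $s/2-2/\theta-1$ of them.

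Further candidates are the integers in the intervals
$$J_-=\Big(0,\frac{1-1/b}\theta\Big),\qquad J_+=\Big(\frac{1+1/b}\theta,\frac2\theta\Big).$$
Their partners $s-e$ lie in $(2/\theta,s)$ and have not been used. Their values $b_e$ lie in $(1/b,1)$. These values are distinct, because $b_e=b_{\tilde e}$ with $e\ne\tilde e$ would force $e+\tilde e=2/\theta$.

We therefore need to discard a candidate only if $b\,b_e=b_f$ for an integer $f\in(2/\theta,s)$. Expanding this equation gives
$$f=s+e-\theta se\quad(e\in J_-),\qquad f=\theta se-s-e+2/\theta\quad(e\in J_+).$$
If $\theta s$ is an integer, no candidate in $J_+$ is discarded. Otherwise, no two consecutive candidates in the same interval are both discarded. Each interval contains at least $(1-1/b)/\theta-1$ integers. In both cases, at least $(1-1/b)/\theta-2$ candidates remain.

Since $\theta s=b+1$, the total number of types is at least
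$$s\Big(\frac12-\frac1b\Big)-3 .$$
We have $\theta\le1/7$, so Lemma A.4 gives $s\ge3.356\,n$ and $\frac12-\frac1b\ge0.328$. The total thus exceeds $1.1n-3$. Finally, $D<1$ implies $(8/7)^n>b>5.8$, so $n\ge14$. The total therefore exceeds $n-2$. ∎

For a run from a far sequence, let $S_T(\varepsilon,r)$ count the splits at times $t<T$ at which $u^{(t)}$ is $\varepsilon$-balanced and has rank at most $r$. Put
$$\varphi(\varepsilon,r)=\limsup_{T\to\infty}\ \sup_{\text{far sequences}}\ \limsup_{k\to\infty}\ \frac{\mathbb E\,S_T(\varepsilon,r)}T .$$

**Lemma A.9.** *We have $\varphi(\varepsilon,r)=0$ for all $\varepsilon\in(0,1]$ and all integers $r\ge0$.*

*Proof.* We use induction on $r$. In an admissible shadow, a split requires two entries of equal modulus. This settles $r=0$.

Let $r\ge1$. Let $G_t$ be the event that $u^{(t)}$ is $\varepsilon$-balanced and has rank at most $r$. On $G_t$, suppose the least modulus is attained at least twice. Then let $\hat e_t$ be our optimal reply when the opponent names its class. In all other cases, let $\hat e_t=1$. Both $G_t$ and $\hat e_t$ are determined before $x^{(t)}$ is drawn. Call step $t$ *good* if $G_t$ holds and the step is a split of type $\hat e_t$.

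**1. Splits are controlled by good steps.** Fix $\delta>0$, and take $C$ from Lemma A.7 for $(\varepsilon/2,\delta)$. Let $1\le t<T$. On $G_t$, the vector $u^{(t-1)}$ has no zero entry. By Lemma A.2, the following then hold up to probability $o(1)$: the previous path was shortest, $z^{(t)}$ is $\varepsilon/2$-balanced, and $M(z^{(t)})\ge C$.

Lemma A.6 at time $t-1$ and Lemma A.7 at time $t$ give
$$\mathbb P(G_t\text{ and step } t\text{ is a split})\le\omega_{\varepsilon/2}(\delta)+\delta+C\,\mathbb P(\text{step } t\text{ is good})+o(1).$$

**2. Good steps lower the rank.** Let $b_{\min}$ be the least positive number among $b_0=1,b_1,\dots,b_s$, and let $\tilde\varepsilon=\varepsilon b_{\min}/B$. Suppose the shadow is admissible. Up to signs and a common factor, a good step is a move of the game. Afterwards, the shadow is $\tilde\varepsilon$-balanced and has rank at most $r-1$.

Up to signs and a common factor, a step without a split multiplies an entry of least modulus by $b$. This preserves the rank. It also preserves $\tilde\varepsilon$-balancedness, because $\tilde\varepsilon\le1/b$. So the next split after a good step, if it occurs before time $T$, is counted by $S_T(\tilde\varepsilon,r-1)$.

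Different good steps have different next splits. Hence there are at most $S_T(\tilde\varepsilon,r-1)+1$ good steps.

**3. Conclusion.** The constant $C$ depends neither on $T$ nor on the far sequence. Summing over $t$ therefore yields
$$\varphi(\varepsilon,r)\le\omega_{\varepsilon/2}(\delta)+\delta+C\,\varphi(\tilde\varepsilon,r-1).$$
The last term vanishes by induction. Now let $\delta\to0$. ∎

### A.8 Bounded Moments: Proof of Theorem 4.1(b)

We first find $T$, $\alpha\in(0,q]$ and $\zeta<1$ such that every far sequence satisfies
$$\limsup_k\ \mathbb E\,M(u^{(T)})^\alpha\le\zeta .\tag{12}$$
If $\Delta<1$, this follows from the first bound in Lemma A.3, with $\alpha=q$ and $B\Delta^{T/n}<1$.

Let $\Delta\ge1$. Since $\lambda_0<1$, we can choose $\gamma>0$ with $\lambda_0B^{2\gamma}<1$. By Lemma A.8, the count $S$ in Lemma A.3 equals $S_T(B^{-2},n^2)$. By Lemma A.9, there is $T\ge1/\gamma$ such that $\limsup_k\mathbb ES\le\gamma T$ for every far sequence.

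Convexity gives $B^{\alpha S}\le1+(S/T)(B^{\alpha T}-1)$. The second bound in Lemma A.3 thus implies
$$\limsup_k\mathbb E\,M(u^{(T)})^\alpha\le(B\lambda_0^T)^\alpha\big(1+\gamma(B^{\alpha T}-1)\big).$$
At $\alpha=0$, the right side equals $1$ and has derivative
$$(1+\gamma T)\log B+T\log\lambda_0\le T\log(\lambda_0B^{2\gamma})<0 .$$
So (12) holds for small $\alpha>0$.

Every unbounded sequence of initial solutions contains a far sequence. Hence (11) and (12) give
$$\limsup_{M(z)\to\infty}\frac{\mathbb E_z\,M(z^{(T)})^\alpha}{M(z)^\alpha}\le\zeta .$$
Together with (9), this yields constants $\tilde\zeta<1$ and $C_0$ such that
$$\mathbb E_z\,M(z^{(T)})^\alpha\le\tilde\zeta M(z)^\alpha+C_0\qquad\text{for all } z .$$
By iteration, $\limsup_j\mathbb E\,M(z^{(jT)})^\alpha\le C_0/(1-\tilde\zeta)$. Inequality (9) covers the times between multiples of $T$. ∎

## B Generalizations

### B.1 Multivariate Time Series

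Theorems 3.1–3.3 hold for series with elements in $\mathbb R^d$, with the same thresholds. Read $|\cdot|$ as the Euclidean norm and $z_i^2$ as $|z_i|^2$, and let $I$ be a closed convex set of diameter $R$. Lemma A.1 uses only convexity and the triangle inequality. Sections A.4 and A.5 additionally use that the linear part of (1) multiplies each element by a scalar, which remains true. The constants in Theorems 3.1 and 3.2 do not depend on $d$. We claim Theorem 4.1 only for $d=1$.

### B.2 Batch Updates

Suppose that $V$ and $Wx$ in (1) are averaged over a batch of inputs. Then (4) holds for the averaged valences. Inequality (5) is linear in $e_i$ and $s$, so it also holds for their averages. Sections A.2 and A.3 never use that the excesses are integers.

Hence Theorems 3.1 and 3.2 extend to mini-batches and to the batch subgradient algorithm of [14], whose step size is half of the $\eta$ used here. In Theorem 3.2, it suffices that the average of $\max\{m,n\}$ over each batch is at most $\rho n$.
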